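# How Many Old Queries Does a Gradient Need? Sharp Limits of Sample Reuse in Zeroth-order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods save function evaluations by estimating gradients from points that have already been queried. A typical scheme, such as ReLIZO, discards distant points, keeps a fixed number of the rest, and applies a linear formula to their values. This paper asks how much accuracy each decision loses against the minimax estimator that sees the whole archive. We answer for objectives on $\mathbb R^d$ with Lipschitz gradient and for arbitrary archives. A suitable distance bound loses an absolute constant. For an archive of $n\ge 2d$ points, linearity loses a factor $\Theta(\sqrt{\min\{d,\log n\}})$ in the worst case. Limiting the sample size costs far more: the loss is bounded over all archives if and only if $3\cdot2^{d-2}$ points may be kept. Below this threshold it follows a staircase $\Phi^2,\Phi,\Phi^{1/2},\Phi^{1/3},\dots$ in the aspect ratio $\Phi$ of the archive. Reaching $\Phi^{1/k}$ takes roughly $(1+d/k)^k$ points, and we determine this number within a factor of four in every dimension.

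## 1 Introduction

Zeroth-order optimization (ZO) minimizes a function from its values alone, and most of its queries are spent on gradient estimation [2]. Since consecutive iterates are close, earlier queries remain informative. ReLIZO, proposed by Wang, Qin, Yang and Yan [1], collects the old samples within a reusable distance bound, completes them to a fixed sample size, and returns the gradient of a linear interpolant. Model-based derivative-free methods also keep a small working set and evict the other points [3, 4].

The analyses of these methods bound the error on the retained set, usually through its conditioning. They do not say how much the discarded points would have revealed. The issue arises after a single step of ReLIZO. The new iterate lies in the affine hull of the previous samples, so in general no affine function interpolates all the known values, and some value must be left out.

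We therefore ask: *how many archived queries must be reused to estimate the gradient nearly as well as the whole archive allows?* Linear interpolation suggests $d+1$. This is correct in the plane and wrong in every higher dimension. Our contributions are as follows.

**1) We find the exact sample size for near-optimal reuse.** Every archive in $\mathbb R^d$ contains at most $3\cdot2^{d-2}$ points that attain its minimax error up to a factor depending only on $d$. With one point fewer, no such factor exists.

**2) We determine the trade-off below this threshold.** The sample size needed for a loss of order $\Phi^{1/k}$ is located within a factor of four. With $2d^k$ points, the loss has the explicit bound $80kd^2\Phi^{1/k}$.

**3) We show that the other two design decisions are cheap.** A distance bound proportional to the attainable error loses a constant. A weighted least-squares estimator loses $O(\sqrt{\log n})$ with no conditioning assumption, and this order is optimal among linear estimators for $2d\le n\le 2^d$.

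## 2 Related Work

**Gradient estimation from reused queries.** Error bounds for interpolation and regression on well-poised sets are classical [2, 4], and the survey [3] discusses completing such sets from old evaluations. Cao, Wen and Yuan [5] obtain sharp bounds on the value error of linear interpolation on a given simplex. Reuse has also been studied for Hessian estimation [6] and for accelerating first-order methods from a stored history [7]. We instead compare the best subset of a given size with the full archive.

**Whitney extension and finiteness principles.** The closest earlier result is due to Shvartsman [10, 11]. Whether data admit an extension with Lipschitz gradient can be decided, up to a constant, by testing *all* subsets of $3\cdot2^{d-1}$ points, and this number is sharp. Fefferman [12] constructs linear extension operators whose derivatives at a point depend on boundedly many data values. The existence of some sufficient sample size is therefore known. The quantitative theory in [13] has constants exponential in a power of $d$.

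Our question concerns *one* subset, chosen before the values are seen. We use Shvartsman's theorem to reduce to archives of bounded size and then prune them. The description by secants and the nested lower-bound configurations follow ideas of [10, 11]. Arguments on trees also appear in [14].

**Linear and minimax recovery.** Smolyak's theorem gives an optimal linear estimator for each coordinate [15], and hence a loss of $\sqrt d$ for the gradient. Maurey's extension theorem [16] and the work of Juditsky and Nemirovski [17] give logarithmic losses on intersections of ellipsoids. Our $\sqrt{\log n}$ bound applies that argument together with the dimension-free extension theorem of Wells and Le Gruyer [8, 9]. We add a matching lower bound.

**Remarks.** To our knowledge, neither the exact sample size nor any sharp trade-off below it was known. These are the main results of the paper.

## 3 The Cost of Sample Reuse

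Let $d\ge2$. We place the current iterate at the origin and normalize the smoothness constant to one.

**Assumption 3.1.** The objective belongs to the class $\mathcal F$ of differentiable functions on $\mathbb R^d$ with $1$-Lipschitz gradient.

**Assumption 3.2.** The archive $E$ is a set of $n$ points that contains $0$ and spans $\mathbb R^d$. The values of $f$ on $E$ are known exactly.

If $E$ spans a proper subspace, the results apply inside that subspace to the projected gradient. For $S\subseteq E$, the minimax error is
$$e(S)=\inf_\psi\ \sup_{f\in\mathcal F}\|\psi(f|_S)-\nabla f(0)\|,$$
where $\psi$ ranges over all maps. Restricting $\psi$ to linear maps defines $e_{\rm lin}(S)$. The aspect ratio $\Phi(E)$ is the diameter of $E$ divided by its smallest pairwise distance. The worst-case loss from keeping $m$ points is
$$R_d(m,\Phi)=\sup_{\Phi(E)\le\Phi}\ \min_{S\subseteq E,\ |S|\le m}\frac{e(S)}{e(E)}.$$
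The subset may depend on all the locations, but not on the values. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $d$. Proofs are in Appendix A.

### 3.1 Describing the Uncertainty by Secants

Call $G:\mathbb R^d\to\mathbb R^d$ *admissible for $S$* if it is $1$-Lipschitz and
$$|G(x)\cdot(y-x)|\le\|x-y\|^2\qquad\text{for all }x,y\in S.\tag{1}$$
By Kirszbraun's theorem, it suffices to specify $G$ on $S\cup\{0\}$. Let $\Gamma(S)$ be the set of values $G(0)$ of admissible fields. It is a closed, convex, symmetric neighborhood of $0$, and it shrinks as $S$ grows. Write
$$h_S(v)=\sup_{g\in\Gamma(S)}g\cdot v,\qquad t(S)=\sup_{g\in\Gamma(S)}\|g\|.$$

**Lemma 3.1.** *For every $S\subseteq E$, we have $e(S)\le2t(S)$. If $0\in S$, then $t(S)\le5e(S)$.*

The dual description expresses a directional derivative through secants, at a price for moving information between points. Sums over $x,y$ run over ordered pairs of distinct points of $E$.

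**Lemma 3.2.** *For every $v$ there are $c_{xy}\in\mathbb R$ and $\phi_{xy}\in\mathbb R^d$ such that, for all fields $G$,*
$$v\cdot G(0)=\sum c_{xy}\,G(x)\cdot(y-x)+\sum\phi_{xy}\cdot(G(x)-G(y)),\tag{2}$$
*and*
$$\sum|c_{xy}|\,\|x-y\|^2+\sum\|\phi_{xy}\|\,\|x-y\|=h_E(v).\tag{3}$$
*In particular, $v=\sum c_{xy}(y-x)$, and for every $B\subseteq E$,*
$$\Big\|\sum_{x\in B,\ y\in E}c_{xy}(y-x)-v\,\mathbf 1_{0\in B}\Big\|\le\sum_{B\text{ separates }x,y}\|\phi_{xy}\|.\tag{4}$$

### 3.2 Bounding the Reusable Distance

Let $E_b=\{x\in E:\|x\|\le b\}$.

**Proposition 3.3.** *If $b>3t(E)$, then $t(E_b)\le3t(E)$. Consequently, $b>15e(E)$ implies $e(E_b)\le30e(E)$.*

This scale cannot be lowered. Take $\|z\|=1$ and let $E$ consist of $0$ and a forward-difference stencil of tiny width at $z$. Then $e(E)\le1+o(1)$, whereas any fixed $b<1$ discards the stencil.

### 3.3 Limiting the Sample Size

For integers $k\ge1$ and $r\ge0$, define
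$$M_k(r)=\max\Big\{s_1\cdots s_k:\ s_j\in\{1,2,\dots\},\ \sum_j(s_j-1)=r\Big\}.$$
Thus $M_k(r)=(1+r/k)^k$ when $k$ divides $r$, and $M_k(r)=2^r$ when $k\ge r$.

**Theorem 3.4.** *Let $\Phi\ge1$ and $1\le k\le d$.*

*(a) If $m\ge d+1$, then $R_d(m,\Phi)\le20d\,\Phi^2$. If $m<2d-2$, then $R_d(m,\Phi)\gtrsim\Phi^2$.*

*(b) If $m\ge2M_k(d-1)$, then $R_d(m,\Phi)\lesssim\Phi^{1/k}$. If $m<M_{k+1}(d-2)$, then $R_d(m,\Phi)\gtrsim\Phi^{1/k}$.*

*(c) If $m\ge3\cdot2^{d-2}$, then $R_d(m,\Phi)\lesssim1$. If $m<3\cdot2^{d-2}$, then $R_d(m,\Phi)\gtrsim\Phi^{1/(d-1)}$.*

Since $M_k(r+1)\le2M_k(r)$, the least sample size with loss $O_d(\Phi^{1/k})$ lies between $M_k(d-2)$ and $4M_k(d-2)$. Table 1 shows the resulting staircase.

Table 1: Growth of the worst-case loss as $\Phi\to\infty$, for $d=100$.

| Retained points $m$ | $R_d(m,\Phi)$ |
|---|---|
| $101\le m<198$ | $\Theta(\Phi^2)$ |
| $200\le m<2{,}500$ | $\Theta(\Phi)$ |
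| $5{,}100\le m<38{,}148$ | $\Theta(\Phi^{1/2})$ |
| $78{,}608\le m<422{,}500$ | $\Theta(\Phi^{1/3})$ |
| $m\ge3\cdot2^{98}$ | $\Theta(1)$ |

The hidden constants are large. A somewhat larger sample gives an upper bound with a polynomial constant, whose proof does not use Shvartsman's theorem.

**Proposition 3.5.** *For every $k\ge1$, we have $R_d(2d^k,\Phi)\le80kd^2\Phi^{1/k}$.*

### 3.4 Restricting to Linear Estimators

For weights $\omega_{xy}\ge0$ summing to one and vectors $G=(G_x)_{x\in E}$, put
$$Q(f,G)=\sum\omega_{xy}\left[\frac{(f(y)-f(x)-G_x\cdot(y-x))^2}{\|x-y\|^4}+\frac{\|G_x-G_y\|^2}{\|x-y\|^2}\right].\tag{5}$$
Choose the weights to minimize the constant $\kappa$ for which $\|G_0\|^2\le\kappa\,Q(0,G)$ holds for all $G$. This is a semidefinite program in the variables $\kappa\omega_{xy}$, and it involves only the locations. Let $\hat G$ be the minimum-norm minimizer of $Q(f,\cdot)$. The estimate $\hat G_0$ is linear in the observed values.

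**Theorem 3.6.** *The estimate $\hat G_0$ has error at most $\sqrt{5\kappa/4}\le18\sqrt{\ln n}\;e(E)$. Also $e_{\rm lin}(E)\le5\sqrt d\,e(E)$. Conversely, for every $n\ge2d$ there is an archive of at most $n$ points with*
$$e_{\rm lin}(E)\ge c\sqrt{\min\{d,\ln n\}}\;e(E),$$
*where $c>0$ is absolute.*

### 3.5 Relationship with ReLIZO

Suppose $S$ consists of $d+1$ affinely independent points, and let $\ell$ be the affine interpolant. Then $f-\ell$ belongs to $\mathcal F$ and vanishes on $S$, so $\|\nabla\ell-\nabla f(0)\|\le e(S)$ by Eq. 6 below. Applied inside the span of the sampled directions, this shows that ReLIZO's pseudo-inverse formula is exactly minimax for the projected gradient whenever those directions are linearly independent.

Its loss therefore comes entirely from the points it leaves out. By Theorem 3.4(a), even the best choice of simplex can lose order $\Phi^2$ when $d\ge4$.

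## 4 Worst-Case Archives

### 4.1 Construction

Slopes along $\delta u+w$ and $\delta u-w$, measured close enough together, determine the slope along $u$. Each of these two slopes can be encoded in the same way, at a finer scale and with a new direction $w$. Every added dimension thus doubles the number of indispensable queries.

Fix positive integers $s_1,\dots,s_p$ with $p\le d+1$ and $\sum(s_j-1)=d-2$. Decompose
$$\mathbb R^d=\mathbb R\xi\oplus Y_1\oplus\dots\oplus Y_p$$
orthogonally, where $\|\xi\|=1$, $\dim Y_1=s_1$, and $\dim Y_j=s_j-1$ for $j\ge2$. Let $(w_{1,i})$ be an orthonormal basis of $Y_1$. For $j\ge2$, let $w_{j,1},\dots,w_{j,s_j}\in Y_j$ be the vertices of a centered regular simplex with
$$w_{j,i}\cdot w_{j,i'}=\mathbf 1_{i=i'}-1/s_j.$$

Fix $0<\delta\le1/(10d)$ and $0<\rho\le\delta^{p-1}/4$, and put $\eta=\rho^2\delta^{1-p}\le\rho$. For a word $\alpha=(\alpha_1,\dots,\alpha_j)$ with $1\le\alpha_i\le s_i$, define
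$$z_\alpha=\sum_{i\le j}\alpha_i\delta^{i-1}\xi,\qquad u_\alpha=\sum_{i\le j}\delta^{j-i}w_{i,\alpha_i}.$$
The archive consists of $0$ and one *triple* for each word $\alpha$ of length $p$. This triple has the two *base points* $z_\alpha\pm\rho\xi$ and the *apex* $z_\alpha+\eta u_\alpha$.

**Lemma 4.1.** *This archive has $\Phi(E)\lesssim1/\rho$ and $e(E)\lesssim1$. Moreover:*

*(i) If $S$ omits an apex, then $e(S)\gtrsim1/\delta$.*

*(ii) If $\rho=\delta^p$ and $S$ omits a base point, then $e(S)\gtrsim1/\delta$.*

*(iii) If $p=1$, $\rho=\delta$, and $S$ contains at most one point of some triple, then $e(S)\gtrsim1/\delta^2$.*

### 4.2 Lower Bounds on the Sample Size

Table 2 lists the parameters for the three lower bounds of Theorem 3.4. In row (a), some triple keeps at most one point. In row (b), some apex is omitted. In row (c), some point of a triple is omitted.

For large $\Phi$, choose $\delta$ so that the bound on $\Phi(E)$ equals $\Phi$, and apply Lemma 4.1. For bounded $\Phi$, use $R_d\ge1$.

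Table 2: Parameters of the worst-case archives.

| Part | Branching numbers | $\rho$ | Sample size | Loss $\gtrsim$ |
|---|---|---|---|---|
| (a) | $p=1$, $s_1=d-1$ | $\delta$ | $m<2d-2$ | $\delta^{-2}$ |
| (b) | $p=k+1$, $\prod s_j=M_{k+1}(d-2)$ | $\delta^k/4$ | $m<\prod s_j$ | $\delta^{-1}$ |
| (c) | $p=d-1$, $s_1=1$, other $s_j=2$ | $\delta^{d-1}$ | $m<3\cdot2^{d-2}$ | $\delta^{-1}$ |

## 5 Conclusion, Limitations and Future Work

We compared the three design decisions of interpolation-based sample reuse with the minimax use of the archive. A distance bound costs a constant, and linearity costs at most the square root of a logarithm. A bounded sample size costs a power of the aspect ratio until it reaches exactly $3\cdot2^{d-2}$.

**Limitations and future work.** The results concern one gradient estimate from exact values, and we claim no improved rate for a complete optimizer. The lower bounds use designed archives, so typical trajectories may be easier. The exponent remains undetermined in the transition windows between the steps of the staircase. We have not optimized the constants of Theorem 3.4 or given an efficient procedure for selecting its subsets.

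## A Proofs

We use two published theorems.

**Extension theorem [8, 9].** Data $(f_x,G_x)$ on a subset of $\mathbb R^d$ are the values and gradients of a function with $\Lambda$-Lipschitz gradient if and only if, for all $x,y$,
$$f_y-f_x-\tfrac12(G_x+G_y)\cdot(y-x)\le\tfrac\Lambda4\|x-y\|^2-\tfrac1{4\Lambda}\|G_x-G_y\|^2.$$
In particular, $\Lambda=5$ works whenever $|f_y-f_x-G_x\cdot(y-x)|\le\|x-y\|^2$ and $\|G_x-G_y\|\le\|x-y\|$ for all $x,y$.

**Finiteness theorem [10, 11].** There is a constant $\gamma_d$ with the following property. A function on a finite subset of $\mathbb R^d$ has an extension with $\gamma_d$-Lipschitz gradient if each of its restrictions to at most $3\cdot2^{d-1}$ points has an extension in $\mathcal F$. (This form follows from the version for the full $C^{1,1}$ norm by rescaling and a cutoff.)

We also use a standard maximum-volume lemma.

**Lemma A.1.** *Suppose finitely many closed, convex, symmetric neighborhoods of $0$ in $\mathbb R^d$ have bounded intersection $K$. Then at most $d$ of them have intersection contained in $dK$.*

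*Proof.* The union of their polars is compact and spans $\mathbb R^d$. Choose $a_1,\dots,a_d$ in this union with maximal absolute determinant, and keep sets whose polars contain them. By Cramer's rule, every $a$ in the union is a combination of the $a_i$ with coefficients in $[-1,1]$. Any $g$ in all the kept sets therefore satisfies $|a\cdot g|\le d$. The bipolar theorem gives $g\in dK$. □

### A.1 Proof of Lemma 3.1

Let $r(S)$ be the supremum of $\|\nabla f(0)\|$ over $f\in\mathcal F$ vanishing on $S$. Then
$$r(S)\le e(S)\le2r(S).\tag{6}$$
For the first inequality, such an $f$ cannot be distinguished from $-f$. For the second, return $\nabla\tilde f(0)$ for any $\tilde f\in\mathcal F$ that matches the data, and note that $(f-\tilde f)/2\in\mathcal F$ vanishes on $S$.

If $f\in\mathcal F$ vanishes on $S$, then $\nabla f$ is admissible by Taylor's inequality. Hence $r(S)\le t(S)$. If $0\in S$, the extension theorem applied to zero values and an admissible field gives $t(S)\le5r(S)$. □

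### A.2 Proof of Lemma 3.2

On fields $G:E\to\mathbb R^d$, consider
$$\max_{x\ne y}\ \max\left\{\frac{|G(x)\cdot(y-x)|}{\|x-y\|^2},\ \frac{\|G(x)-G(y)\|}{\|x-y\|}\right\}.$$
This is a norm because $E$ contains $0$ and spans $\mathbb R^d$. It embeds the fields isometrically in an $\ell_\infty$-sum of Euclidean spaces. The functional $G\mapsto v\cdot G(0)$ has norm $h_E(v)$, and its Hahn–Banach extension gives Eqs. 2 and 3. Testing Eq. 2 on constant fields gives the formula for $v$. Testing it on fields that are constant on $B$ and zero elsewhere gives Eq. 4. □

### A.3 Proof of Proposition 3.3

Let $G$ be admissible for $E_b$ with $\|G(0)\|\le b$, so that $\|G\|\le2b$ on $E_b$. Put $\tilde G(x)=(1-\|x\|/b)_+G(x)$.

On $E_b$, the field $\tilde G$ is $3$-Lipschitz and satisfies Eq. 1. For $x\in E_b$ and $y\in E\setminus E_b$, we have $\tilde G(y)=0$ and $\|\tilde G(x)\|\le2\|x-y\|$. Thus $\tilde G/3$ is admissible for $E$.

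Admissible fields can be scaled down, so $\min\{b,t(E_b)\}\le3t(E)$. This proves the first claim, and Lemma 3.1 gives the second. □

### A.4 Proof of Theorem 3.4

Section 4.2 derives the lower bounds from Lemma 4.1. Here we prove the upper bounds.

For (a), scale $E$ to have diameter one. If $g\in\Gamma(\{0,y\})$ for every nonzero $y\in E$, then $|g\cdot y|\le1$ on $E$. Hence $|g\cdot(y-x)|\le2\Phi^2\|x-y\|^2$, and the constant field $g/(2\Phi^2)$ is admissible for $E$. Lemma A.1 gives a set $S$ of at most $d+1$ points with $t(S)\le2d\Phi^2t(E)$. Now apply Lemma 3.1.

Parts (b) and (c) take six steps.

**Step 1: reduction to a bounded archive.** Let $g\ne0$ belong to $\Gamma(S\cup\{0\})$ for every $S\subseteq E$ with $|S|\le3\cdot2^{d-1}$. For small $\varepsilon>0$, prescribe the value $0$ on $E$ and the value $\varepsilon\|g\|$ at $z=\varepsilon g/\|g\|$.

For each such $S$, the extension theorem gives a function with $5$-Lipschitz gradient that vanishes on $S\cup\{0\}$ and has gradient $g$ at $0$. It misses the prescribed value at $z$ by at most $5\varepsilon^2/2$. Since $\operatorname{dist}(z,E)=\varepsilon$, the same theorem, applied with zero gradients, gives a correction that vanishes on $E$ and has $25/2$-Lipschitz gradient.

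By the finiteness theorem, all the prescribed values are attained by one function $f$ with $18\gamma_d$-Lipschitz gradient. Therefore
$$\|g\|-9\gamma_d\varepsilon\le\|\nabla f(0)\|\le18\gamma_d\,t(E).$$
Let $\varepsilon\to0$ and apply Lemma A.1. We obtain $E'\subseteq E$ with $0\in E'$, with at most $n_0=1+3d\,2^{d-1}$ points, and with $t(E')\lesssim t(E)$.

Next apply Proposition 3.3 to $E'$ with $b=4t(E')$, and rescale. Passing to a subset does not increase the aspect ratio. We may thus assume
$$|E|\le n_0,\qquad t(E)=1,\qquad\operatorname{diam}E\le8.$$

**Step 2: certificates.** A *certificate* for $v\ne0$ is a rooted tree in which every internal node has at least two children. Each leaf carries a pair $\{x,y\}\subseteq E$ and a multiple of $y-x$. For a node $\nu$, let $F_\nu$ be the sum of the leaf vectors in its subtree, and let $D_\nu$ be the diameter of the points occurring there. We require $F_{\rm root}=v$. The *cost* of the certificate is
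$$K=\max_\nu\|F_\nu\|\,D_{\nu^+},$$
where $\nu^+$ is the parent of $\nu$, and $D_{\nu^+}=\operatorname{diam}E$ for the root. Deleting a subtree whose leaf vectors vanish, and suppressing nodes left with one child, increases neither the cost nor the height.

Let $S$ be the set of points used. Choose a point $x_\nu$ in each subtree, and set $x_{\nu^+}=0$ for the root. For every field $G$,
$$v\cdot G(0)=\sum_\nu F_\nu\cdot\big(G(x_{\nu^+})-G(x_\nu)\big)+\sum_{\nu\text{ leaf}}F_\nu\cdot G(x_\nu).$$
If $G$ is admissible for $S$, each term is at most $K$. All certificates below have $O_d(1)$ nodes, so
$$h_S(v)\lesssim K.\tag{7}$$

**Step 3: an initial certificate.** Fix $0<\|v\|\le1$ and the coefficients of Lemma 3.2. The total in Eq. 3 is at most one.

Split $E$ recursively into clusters. A cluster $B$ with at least two points is projected onto a diameter and cut at the largest gap. Its two parts are at distance at least $\operatorname{diam}(B)/n_0$. Hence a cluster $B$ with parent $B^+$ is at distance at least $\operatorname{diam}(B^+)/n_0$ from $E\setminus B$.

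Use the non-singleton clusters as internal nodes. Attach each ordered pair $(x,y)$, with vector $c_{xy}(y-x)$, to the smallest cluster $B$ containing it. By Eq. 3, this vector has norm at most $1/\|x-y\|\le n_0/\operatorname{diam}B$. For a cluster $B\ne E$, Eqs. 3 and 4 give
$$\|F_B\|\le1+\sum_{B\text{ separates }x,y}\big(\|\phi_{xy}\|+|c_{xy}|\,\|x-y\|\big)\le1+\frac{n_0}{\operatorname{diam}B^+}.$$
The cost is therefore at most $8+n_0$.

For (b), put $\lambda=\Phi^{1/k}$. Assign to each internal node the least class $j\in\{1,\dots,k\}$ with $D_\nu\ge\lambda^{-j}\operatorname{diam}E$. Contract all edges between internal nodes of the same class. The height is now at most $k$. The diameter of each remaining node's parent grows by a factor of at most $\lambda$, so $K\lesssim\lambda$.

For (c), put $\lambda=1$ and make the tree binary by grouping the children of each node $\nu$ arbitrarily. Each new vector is a sum of $O_d(1)$ vectors of norm $O_d(1/D_\nu)$, so again $K\lesssim\lambda$.

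**Step 4: pruning.** Consider a path $\nu_0,\dots,\nu_r$ from the root to a leaf. Let $\mu_1,\dots,\mu_s$ be that leaf together with all siblings of $\nu_1,\dots,\nu_r$. Their subtrees partition the leaves. If $s>d$, there is a relation
$$\sum_i\theta_iF_{\mu_i}=0,\qquad\max_i|\theta_i|=\max_i\theta_i=1.$$
Multiply all leaf vectors under $\mu_i$ by $1-\theta_i\in[0,2]$.

The root vector is unchanged. The vector at $\nu_j$ changes by $\sum\theta_iF_{\mu_i}$, where the sum runs only over the siblings of $\nu_1,\dots,\nu_j$. Diameters do not increase along the path, so each summand has norm at most $K/D_{\nu_{j-1}}$. The cost thus grows by a factor of at most $s+1$. A subtree with $\theta_i=1$ can now be deleted.

After $O_d(1)$ such moves, we still have $K\lesssim\lambda$, and every root-to-leaf path satisfies
$$\sum_{j<r}\big(\text{number of children of }\nu_j-1\big)\le d-1.\tag{8}$$
The number of leaves of a tree is at most the largest product of child counts along such a path. For (b), the certificate therefore has at most $M_k(d-1)$ leaves and uses at most $2M_k(d-1)$ points.

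**Step 5: sharing a point at the last level.** For (c), the tree is still binary, and its height is at most $d-1$ by Eq. 8. Suppose two sibling leaves at depth $d-1$ carry disjoint pairs. Let $\nu$ be their parent, and choose $x$ from the first pair and $x'$ from the second.

The path to either leaf has $s=d$. The vectors $F_{\mu_1},\dots,F_{\mu_d}$ are linearly dependent modulo the line $\mathbb R(x'-x)$. Hence some combination $w=\sum\theta_iF_{\mu_i}$, normalized as in Step 4, is a multiple of $x'-x$. It satisfies $\|w\|\le dK/D_\nu$.

Rescale the subtrees as in Step 4, and add below $\nu$ a leaf carrying $\{x,x'\}$ and $w$. No diameter increases. The root vector is unchanged, and the path vectors down to $\nu$ change by the same sums as in Step 4. Delete one subtree with $\theta_i=1$.

- If it is one of the two old leaves, the new leaf takes its place.
- Otherwise $\nu$ moves up one level. Group the new leaf with one of the two old leaves under a new node.

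In both cases the tree remains binary of height at most $d-1$, and the new leaf shares a point with its sibling. The cost grows by a factor of at most $d+2$. The number of sibling leaves at depth $d-1$ that carry disjoint pairs decreases.

After at most $2^{d-2}$ moves, no such siblings remain. Each node at depth $d-2$, and each shallower leaf, then uses at most three points. There are at most $2^{d-2}$ of these, so the certificate uses at most $3\cdot2^{d-2}$ points.

**Step 6: one subset for all directions.** By Eq. 7, the unit ball is covered by the closed, convex, symmetric sets
$$A_S=\{v:\ \|v\|\le1,\ h_S(v)\le C_d\lambda\},$$
where $S$ ranges over the subsets of the permitted size. There are at most $2^{n_0}$ subsets, so some $A_S$ has at least a $2^{-n_0}$ share of the volume of the ball.

A closed, convex, symmetric set that does not contain the centered ball of radius $r$ lies in a slab of half-width $r$. Such a slab has an $O_d(r)$ share of the volume. Thus $A_S$ contains a centered ball of radius $\gtrsim1$, which gives $t(S)\lesssim\lambda$. Lemma 3.1 completes the proof. □

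### A.5 Proof of Proposition 3.5

We use random hierarchical partitions, as in [18]. Scale $E$ to have diameter one, and put $\lambda=2\Phi^{1/k}$ and $\ell_j=\lambda^{1-j}$. Let $\mathcal P_0=\{E\}$. For $1\le j<k$, obtain $\mathcal P_j$ by refining $\mathcal P_{j-1}$ with a uniformly shifted grid of side $\lambda^{-j}/\sqrt d$. Its cells have diameter at most $\ell_{j+1}$, and
$$\Pr[\mathcal P_j\text{ separates }x,y]\le\sum_{i\le j}d\lambda^i\|x-y\|\le2d\lambda^j\|x-y\|.\tag{9}$$

Fix $v$ and the coefficients of Lemma 3.2. The cells form a tree. Attach each ordered pair $(x,y)$ as a level-$k$ node to the cell of $\mathcal P_{k-1}$ containing $x$, and give it
$$F=c_{xy}(y-x),\qquad T=(\|x-y\|+\ell_k)\|F\|\le(1+\lambda)|c_{xy}|\,\|x-y\|^2.$$
For a cell $B$ of level $j\ge1$, define
$$F_B=\sum_{\nu\text{ child of }B}F_\nu,\qquad T_B=\ell_j\|F_B\|+\sum_{\nu\text{ child of }B}T_\nu.$$

We claim that each node $\nu$ of level $j\ge1$ has a set $S_\nu$ of at most $2d^{k-j}$ points such that $|G(z)\cdot F_\nu|\le T_\nu$ for every $G$ admissible for $S_\nu$ and every $z$ in the parent cell.

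At level $k$, the pair itself works. At a cell $B$, minimize $\sum\theta_\nu T_\nu$ over its children, subject to $\theta\ge0$ and $\sum\theta_\nu F_\nu=F_B$. The choice $\theta\equiv1$ is feasible, and a basic optimal solution has at most $d$ nonzero entries. Let $S_B$ be the union of the corresponding sets. At any point of $B$ we get the bound $\sum T_\nu$, and moving to $z$ adds at most $\ell_j\|F_B\|$. The claim follows by induction.

Now consider the pair nodes and the cells avoiding $0$, and keep those whose parent contains $0$. Their vectors sum to $v$. By Eq. 4, their values $T_\nu$ sum to at most
$$(1+\lambda)\sum|c_{xy}|\,\|x-y\|^2+2\sum_{j=1}^{k-1}\ell_j\sum_{\mathcal P_j\text{ separates }x,y}\|\phi_{xy}\|.$$
By Eqs. 3 and 9, this has expectation at most $4kd\lambda\,h_E(v)$.

If $g\in\Gamma(S)$ for every $S$ with $|S|\le2d^{k-1}$, the claim with $z=0$ therefore gives $g\cdot v\le4kd\lambda\,h_E(v)$. Since $v$ is arbitrary, $g\in4kd\lambda\,\Gamma(E)$. Lemma A.1 now gives a set $S$ of at most $2d^k$ points with
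$$\Gamma(S)\subseteq8kd^2\Phi^{1/k}\,\Gamma(E).$$
Lemma 3.1 completes the proof. □

### A.6 Proof of Theorem 3.6

**Upper bounds.** Let $q_{xy}(G)$ be the bracket in Eq. 5 with $f=0$. By the definition of $t(E)$,
$$\|G_0\|^2\le t(E)^2\max_{x\ne y}q_{xy}(G).$$
Let $G$ be a centered Gaussian vector with covariance of trace one, and put $s=\max\mathbb E\,q_{xy}(G)>0$. Each $q_{xy}(G)$ is a nonnegative combination of squared standard normals, with total weight at most $s$. Jensen's inequality gives $\mathbb E\exp(q_{xy}(G)/4s)\le\sqrt2$. Hence
$$\mathbb E\max q_{xy}(G)\le4s\ln(\sqrt2\,n^2)\le10s\ln n.$$
For every such covariance, it follows that
$$\max_\omega\ \mathbb E\big[10\,t(E)^2\ln n\cdot Q(0,G)-\|G_0\|^2\big]\ge0.$$
The expectation is affine in $\omega$ and in the covariance, and both range over compact convex sets. By the minimax theorem, one choice of $\omega$ works for all covariances. Taking covariances of rank one gives $\kappa\le10\,t(E)^2\ln n$.

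Now let $f\in\mathcal F$ and $G=\nabla f|_E$. Then $Q(f,G)\le5/4$. The normal equations give $Q(f,G)=Q(f,\hat G)+Q(0,G-\hat G)$. Therefore
$$\|\nabla f(0)-\hat G_0\|\le\sqrt{5\kappa/4}\le18\sqrt{\ln n}\;e(E),$$
where the last step uses $t(E)\le5e(E)$.

For a unit vector $v$, Eqs. 2 and 3 show that $\sum c_{xy}(f(y)-f(x))$ estimates $v\cdot\nabla f(0)$ within $h_E(v)\le5e(E)$. Using this for each coordinate proves $e_{\rm lin}(E)\le5\sqrt d\,e(E)$.

**Lower bound.** We may assume $n\ge10$, since $e_{\rm lin}\ge e$. Put $r=\min\{d,\lfloor\log_5(n/2)\rfloor\}$. Let $\mathcal N$ be a maximal $1/2$-separated subset of the unit sphere of $\mathbb R^r\subseteq\mathbb R^d$, so that $|\mathcal N|\le5^r$. Let $E$ consist of $0$, the set $\mathcal N$, and the last $d-r$ coordinate vectors multiplied by $d^{-1/2}$. Then $|E|\le n$.

Write $P$ for the projection onto $\mathbb R^r$. For $g\in\Gamma(E)$, Eq. 1 gives $|g\cdot y|\le1$ on the $1/2$-net $\mathcal N$, so $\|Pg\|\le2$. It also gives $\|g-Pg\|\le1$. Thus $e(E)\le6$.

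A linear estimator $\sum_ya_yf(y)$ with finite worst-case error is exact on linear functions, so $\sum_ya_yy^\top=I$. Taking the trace on $\mathbb R^r$ gives $\sum_{y\in\mathcal N}\|Pa_y\|\ge r$. By averaging over unit vectors $\theta\in\mathbb R^r$, some $\theta$ satisfies
$$\sum_{y\in\mathcal N}|a_y\cdot\theta|\ge\sqrt{2r/\pi}.$$
Prescribe the values $\operatorname{sign}(a_y\cdot\theta)/40$ on $\mathcal N$, zero values on the rest of $E$, and zero gradients on all of $E$. By the extension theorem, these data belong to some $f\in\mathcal F$. On this function the estimator errs by at least $\sqrt{2r/\pi}/40$. □

### A.7 Proof of Lemma 4.1

We have $\|u_\alpha\|\le2$ and $\operatorname{diam}E\lesssim1$. If two words first differ at position $j$, their centers are at least $0.8\delta^{j-1}$ apart, and their triples are at least $0.3\delta^{j-1}$ apart. Every triple is at distance at least $3/4$ from $0$. All pairwise distances are thus at least $\rho$, and $\Phi(E)\lesssim1/\rho$.

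**The full archive.** Let $f\in\mathcal F$ vanish on $E$. For a word $\alpha$ of length $p$, the base points give $|f(z_\alpha)|\le\rho^2/2$ and $|\nabla f(z_\alpha)\cdot\xi|\le\rho/2$. The apex then gives
$$|\nabla f(z_\alpha)\cdot u_\alpha|\lesssim\rho^2/\eta=\delta^{p-1}.$$

We show by downward induction that $|\nabla f(z_\beta)\cdot u_\beta|\lesssim\delta^{j-1}$ for every word $\beta$ of length $j\ge1$. Each extension $\beta i$ satisfies $\|z_{\beta i}-z_\beta\|\le d\delta^j$ and $u_{\beta i}=\delta u_\beta+w_{j+1,i}$. The induction hypothesis gives
$$|\nabla f(z_\beta)\cdot(\delta u_\beta+w_{j+1,i})|\lesssim\delta^j.$$
Averaging over $i$ proves the claim. Subtracting the average also gives $|\nabla f(z_\beta)\cdot w_{j+1,i}|\lesssim\delta^j$.

The case $j=1$ bounds the slopes along the vectors $w_{1,i}$. Moving to the origin, we find that $\nabla f(0)$ has bounded inner products with $\xi$ and with all the $w_{j,i}$. These vectors span $\mathbb R^d$ and do not depend on $\delta$ or $\rho$. Hence $e(E)\lesssim1$ by Eq. 6.

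In the remaining parts we add $0$ to $S$, which cannot increase $e(S)$. By Lemma 3.1, it suffices to exhibit a field that has large $\|G(0)\|$ and becomes admissible after division by a constant depending on $d$.

**Part (i).** Suppose the apex of $\alpha$ is omitted. Put
$$\epsilon_j=\delta^{j-2}s_2\cdots s_j,\qquad g_j=\sum_{i\le j}\epsilon_iw_{i,\alpha_i},$$
so that $\|g_1\|=\epsilon_1=1/\delta$. Since $\epsilon_{j+1}=s_{j+1}\delta\epsilon_j$, induction on $j$ gives
$$g_j\cdot u_{(\alpha_1,\dots,\alpha_{j-1},i)}=\epsilon_j\,\mathbf 1_{i=\alpha_j}.\tag{10}$$
Set $G=g_j$ on the triples whose word first differs from $\alpha$ at position $j$. Set $G=g_p$ on the triple of $\alpha$, and $G(0)=g_1$. For $j<j'$ we have $\|g_{j'}-g_j\|\lesssim\delta^{j-1}$, so the distance estimates show that $G$ is $O_d(1)$-Lipschitz on $E$.

Let $\bar x$ denote the component of $x$ orthogonal to $\xi$, so that $\|\bar x\|\le2\rho$ on $E$. Since $G\perp\xi$,
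$$G(x)\cdot(y-x)=G(y)\cdot\bar y-G(x)\cdot\bar x+(G(x)-G(y))\cdot\bar y.\tag{11}$$
The last term is $O_d(\|x-y\|^2)$. The vector $g_j$ is orthogonal to $Y_i$ for $i>j$. Together with Eq. 10, this shows that $G(x)\cdot\bar x$ vanishes except at the apex of $\alpha$, where it equals $\eta\epsilon_p$. That apex is omitted, so $t(S)\gtrsim1/\delta$.

**Part (ii).** Suppose a base point of $\alpha$ is omitted. We may assume that $S$ contains all other points. Here $\eta=\delta^{p+1}$, so $\eta\epsilon_p\lesssim\delta^{2p-1}$.

Take the field of part (i). At the two remaining points of the triple of $\alpha$, add $\theta\xi$, with $\theta$ chosen to make the field orthogonal to the segment joining them. Then $|\theta|=\eta\epsilon_p/\rho\lesssim\delta^{p-1}$.

These two points are at distance $\gtrsim\delta^{p-1}$ from all others, so the field remains $O_d(1)$-Lipschitz. For a pair containing exactly one of them, the additional terms in Eq. 11 total at most
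$$\eta\epsilon_p+|\theta|\,\|x-y\|\lesssim\|x-y\|^2.$$
Hence $t(S)\gtrsim1/\delta$.

**Part (iii).** Here $\eta=\delta^2$. Suppose $S$ contains at most one point of the $i$-th triple, and take the constant field $G=\delta^{-2}w_{1,i}$. For distinct $x,y\in S$, the product $G\cdot(y-x)$ vanishes unless one of the two points is the $i$-th apex. In that case it has absolute value one, and $\|x-y\|\ge0.3$. Hence $t(S)\gtrsim\delta^{-2}$. □
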